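# Federated Kernel Learning for Vertically Partitioned Data with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of every sample are split among several workers, training a kernel machine requires communication. Gu, Dang, Li and Huang (2020) proved that their FDSKL algorithm approximates the $\lambda$-regularized solution to pointwise mean squared error $\epsilon$ in $\tilde O(\lambda^{-4}\epsilon^{-1})$ iterations, which take $\tilde O(\lambda^{-8}\epsilon^{-2})$ communication. We propose a federated multilevel sketched kernel learning (FMSKL) algorithm that gives the same guarantee, under the same assumptions, in $O(\lambda^{-2}\epsilon^{-1})$ iterations. For a fixed number of workers and losses such as the logistic and smooth hinge losses, it sends $\tilde O(\lambda^{-5/2}\epsilon^{-1})$ bits with the Gaussian, Laplace and Matérn kernels. It sends $\tilde O(\lambda^{-3}\epsilon^{-1})$ bits with any shift-invariant kernel. Neither bound depends on the dimension or the sample size. We prove that both are optimal up to logarithmic factors among all interactive protocols, the first already for the Gaussian kernel.

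## 1 Introduction

A hospital, a pharmacy and an insurer may each record different attributes of the same patients. Such data are called vertically partitioned. A good predictor often depends on interactions between attributes with different owners, and kernel methods are a standard way to model these interactions. However, no owner can evaluate a kernel model alone, so every training step requires communication.

Many vertical federated algorithms treat models that split into local parts (Zhang et al., 2021; Castiglia et al., 2022). For kernel models, Yu et al. (2006) merge local Gram matrices, at a cost quadratic in the number of samples. Gu et al. (2020) introduced FDSKL, a federated version of the doubly stochastic gradient method of Dai et al. (2014). Their main theorem reaches error $\epsilon$ after $t=\tilde O(\lambda^{-4}\epsilon^{-1})$ iterations, and these cost $O(qt^2)$ communication among $q$ workers.

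Sharper statistical analyses of random features exist for the square loss (Rudi and Rosasco, 2017; Carratino et al., 2018; Lin and Rosasco, 2018). The methods they study still evaluate all current features on each processed sample. The best dimension-free cost we can assemble from published results is $O(q\lambda^{-4}\epsilon^{-2})$. It comes from running strongly convex SGD (Rakhlin et al., 2012) on exchanged local Gram matrices. The lower bounds of Cesa-Bianchi et al. (2015) count kernel evaluations, so they do not constrain general protocols.

In this paper we determine the communication cost of this task up to logarithmic factors, for any fixed number of workers. Table 1 gives the comparison.

**Table 1.** Cost of reaching $\mathbb E|\hat f(x)-f_*(x)|^2\le\epsilon$ for normalized losses (Section 2.1). Constants and logarithms are omitted.

| Method | Kernels | Iterations | Communication |
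|---|---|---|---|
| FDSKL | shift-invariant | $\lambda^{-4}\epsilon^{-1}$ | $q\lambda^{-8}\epsilon^{-2}$ |
| SGD on local Gram matrices | product | $\lambda^{-2}\epsilon^{-1}$ | $q\lambda^{-4}\epsilon^{-2}$ |
| FMSKL, plain sketch | shift-invariant | $\lambda^{-2}\epsilon^{-1}$ | $q\lambda^{-3}\epsilon^{-1}$ |
| FMSKL, deflated sketch | product, Gaussian mixture | $\lambda^{-2}\epsilon^{-1}$ | $q^2\lambda^{-5/2}\epsilon^{-1}$ |
| Lower bound, any protocol | worst shift-invariant | – | $\lambda^{-3}\epsilon^{-1}$ |
| Lower bound, any protocol | Gaussian | – | $\lambda^{-5/2}\epsilon^{-1}$ |

**Contributions.**

1. FMSKL removes a factor $\lambda^{-2}$ and the logarithm from the iteration bound of Gu et al. Its total communication is nearly linear in the number of iterations (Theorems 2 and 4).
2. For product kernels, we show that $O(k)$ numbers per worker and point evaluate a kernel expansion with mean squared error of order $1/k^2$. Ordinary random features give order $1/k$ (Lemma 1).
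3. We prove matching lower bounds for protocols with unlimited rounds and local computation (Theorem 5). In particular, the Gaussian kernel is strictly cheaper to learn than the worst shift-invariant kernel.

## 2 Multilevel Sketched Kernel Learning on Vertically Partitioned Data

We state the problem, recall the tools we need, and then describe FMSKL.

### 2.1 Problem Statement

Let $\mathcal S$ be a finite training set with inputs in $\mathbb R^d$, and let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. The target is the minimizer $f_*$ of

$$F(f)=\mathbb E_{(x,y)\in\mathcal S}\,L(f(x),y)+\frac\lambda2\|f\|^2,\qquad f\in\mathcal H. \tag{1}$$

There are $q\ge2$ workers. Worker $\ell$ holds the block $x_\ell$ of each training or test point $x=(x_1,\dots,x_q)$, and an active worker holds the labels. The workers share a random seed and post messages that all can read. The cost of a protocol is the expected number of posted bits. Using point-to-point links instead multiplies the cost by at most $q$.

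**Assumption 1.**

1. $L(\cdot,y)$ is convex and differentiable, $|L'|\le M$, and $L'$ is $\mathcal L$-Lipschitz.
2. $K$ is real, continuous, shift-invariant and positive definite, with $K(x,x)=1$.

This is the setting of Gu et al., with the scale of the kernel absorbed into $\lambda$. By enlarging $\mathcal L$ we assume $\mathcal L\ge\lambda$. Let $R>0$ be a known number with $\|f_*\|\le R\le M/\lambda$. The optimality condition for (1) shows that $R=M/\lambda$ is always valid. Put

$$\chi=\mathcal LR/M+\sqrt{\mathcal L/\lambda}.$$

We call a loss *normalized* if $L\ge0$, $L(0,y)\le1$, and Assumption 1 holds with $M=\mathcal L=1$. The logistic and smooth hinge losses are normalized. For such a loss and $\lambda\le1$, the inequality $F(f_*)\le F(0)$ allows $R\le\sqrt{2/\lambda}$, so $\chi\le3\lambda^{-1/2}$.

Two classes of kernels admit a cheaper protocol.

- A *product kernel* has the form $K(x,x')=\prod_\ell K_\ell(x_\ell,x'_\ell)$, with each $K_\ell$ as in Assumption 1. Examples are the Gaussian and $\ell_1$-Laplace kernels.
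- A *Gaussian mixture* has the form $K(x,x')=\int e^{-s\|x-x'\|^2}d\pi(s)$. Here $\pi$ is a probability measure on $(0,\infty)$ with $\int(s^c+s^{-c})\,d\pi<\infty$ for some $c>0$. Examples are the Matérn and rational quadratic kernels.

> **Goal:** With as few bits as possible, train a predictor $\hat f$ that the workers can evaluate jointly and that satisfies $\mathbb E|\hat f(x)-f_*(x)|^2\le\epsilon$ for every $x$.

**Principle of FMSKL.** The model is a sum of logarithmically many increments, and each increment is sketched at several accuracies. An increment supported on many samples has small norm, so a short sketch of it suffices. Most gradient steps query only the coarsest sketches. Occasional finer queries correct the bias.

### 2.2 Brief Review of Random Features and FDSKL

By Bochner's theorem, $K(x,x')=\mathbb E\cos\omega^T(x-x')$ for a random frequency $\omega$. Following Rahimi and Recht (2007), draw independent frequencies $\omega_1,\dots,\omega_k$ and uniform phases $b_1,\dots,b_k$. The *Fourier map* $Z$ is defined by

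$$Z\,K(x,\cdot)=k^{-1/2}\big(\cos(\omega_j^Tx+b_j),\ \sin(\omega_j^Tx+b_j)\big)_{j\le k}\in\mathbb R^{2k}.$$

Let $V$ be the span of finitely many kernel sections $K(x,\cdot)$. Every linear combination $h$ of these sections satisfies $\mathbb E\|Zh\|^2=\|h\|^2$. Hence $Z$ extends almost surely to a linear map on $V$, and $\mathbb EZ^*Z=I$. For a kernel section $\psi\in V$, put $\xi=Z^*Z\psi-\psi$. Then

$$\|Z\psi\|=1,\qquad \mathbb E\xi=0,\qquad \mathbb E\langle h,\xi\rangle^2\le\|h\|^2/k\quad(h\in V). \tag{2}$$

The last bound holds because $\langle Zh,Z\psi\rangle$ averages $k$ independent terms. By Cauchy–Schwarz, each has second moment at most $\|h\|^2$.

FDSKL adds one random feature per step and evaluates all earlier features at the new sample. Its convergence theorem asks for $t$ of order $B(\lambda\epsilon)^{-1}\log(\|f_*\|^2/\epsilon)$, where $B$ is of order $M^2\lambda^{-3}$ for $\lambda\le1$. Step $t$ costs $O(qt)$ communication.

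### 2.3 Federated Multilevel Sketched Kernel Learning Algorithm

#### 2.3.1 System Structure

The basic operation is to sketch an expansion $g=\sum_{i=1}^m\alpha_iK(x_i,\cdot)$ whose coefficients and sample indices are public. Here $x_i$ is a training point with blocks $x_{i\ell}$. A sketch has a size $k$ and a precision $\eta$, and it uses fresh randomness. After a set-up phase, it answers a query $x$ with an estimate $\hat g(x)$.

**Plain sketch.** The workers draw $k$ frequencies from the shared seed, and worker $\ell$ draws private uniform phases $b_{j\ell}$. For each support point or query $x$, worker $\ell$ posts the numbers $\omega_{j\ell}^Tx_\ell+b_{j\ell}$ modulo $2\pi$, rounded to within $\eta$. From their sums the workers compute, up to rounding,

$$\hat g(x)=\sum_i\alpha_i\,\frac1k\sum_j\cos\omega_j^T(x_i-x).$$

**Deflated sketch.** Let $K$ be a product kernel. Write $\psi_{i\ell}=K_\ell(x_{i\ell},\cdot)$ and $\psi_\ell=K_\ell(x_\ell,\cdot)$. Then $g=\sum_i\alpha_i\bigotimes_\ell\psi_{i\ell}$ and $g(x)=\langle g,\bigotimes_\ell\psi_\ell\rangle$. Each worker finds the $k$ directions in its own space that matter most for this tensor. It transmits those coordinates directly and uses random features only for the remainder.

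To post a vector, a worker rounds each coordinate toward zero to a multiple of $\eta/\sqrt{3k}$. Each resulting integer $z$ is sent with $O(\log(2+|z|))$ bits.

**Algorithm 1: Deflated sketch of $g$, on worker $\ell$**

1. Draw a private Fourier map $Z_\ell$ for $K_\ell$, and post $Z_\ell\psi_{i\ell}$ for all $i$. Call the rounded vectors $z_{i\ell}$.
2. Form the operator $\tilde B_\ell=\sum_i\alpha_i\,\psi_{i\ell}\big(\bigotimes_{\ell'\ne\ell}z_{i\ell'}\big)^T$. Let $P_\ell$ project onto its top $k$ left singular vectors, or onto its range if the rank is smaller. Let $U_\ell h\in\mathbb R^k$ list the coordinates of $h$ along these vectors, padded with zeros.
3. Draw a new private Fourier map $Z'_\ell$. For all $i$, post $p_{i\ell}=\big(U_\ell\psi_{i\ell},\ Z'_\ell(I-P_\ell)\psi_{i\ell}\big)$.
4. On a query $x$, post $p_\ell(x)=(U_\ell\psi_\ell,\ Z'_\ell\psi_\ell)$. The answer is $\hat g(x)=\sum_i\alpha_i\prod_\ell\langle p_{i\ell},p_\ell(x)\rangle$, computed from the rounded vectors.

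No tensor is formed explicitly. The singular vectors are combinations of the $\psi_{i\ell}$, computed by a fixed rule from $m\times m$ Gram matrices. For a Gaussian mixture, we run Algorithm 1 at $O(\log^2(1/\eta))$ bandwidths and take a weighted average (Appendix A.1).

Combining a low-rank part with a random estimate of the remainder is the idea behind Hutch++ (Meyer et al., 2021). Gopalan et al. (2025) obtain related savings in communication for a function known to both parties. In our setting no worker knows $g$, and $g$ changes during training.

#### 2.3.2 Algorithm

Assume $\epsilon\le R^2$, since otherwise $\hat f=0$ suffices. We use the following parameters.

- $G=10M$, and $T$ is the least power of two with $T\ge12G^2/(\lambda^2\epsilon)$.
- $n_0$ is the largest power of two with $n_0\le G^2/(\lambda R)^2$. Thus $64\le n_0<T$.
- $\Lambda=2\log_2T$ and $s_n=4G/(\lambda\sqrt n)$.
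- $J$ is the least positive integer with $4^J\ge\lambda T/\mathcal L$, and $\delta_j=2^{-j}M/\mathcal L$ for $0\le j\le J$.
- $w_j=j^24^{-j}$ for $1\le j\le J$. These sum to less than $20/27$, and $w_0$ is the remaining probability.

**Representing the model.** Time runs from $n_0$ to $T$ in epochs $[n,2n)$, where $n=n_0,2n_0,\dots,T/2$. In epoch $n$ the workers keep a table of $n$ slots. Each slot holds a coefficient $r$ and the index of a training point $x$. The model is

$$h_t=-\frac1{\lambda n}\sum_{\text{slots}}r\,K(x,\cdot).$$

Overwriting a random slot is a gradient step with learning rate $1/(\lambda n)$ that changes only two terms. This is in the spirit of dual-free SDCA (Shalev-Shwartz, 2016).

**Evaluating the model.** A *block* is a dyadic interval $B=[a,b)=[i2^p,(i+1)2^p)\subseteq[n_0,T)$. It lies inside one epoch, and its increment $\Delta_B=h_b-h_a$ is an expansion with $2|B|$ terms. To *sketch a block of epoch $n$ at accuracy $\delta$* means to sketch $\Delta_B$ with

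$$k=\Big\lceil\Big(\frac{2\Lambda s_n}{\delta}\Big)^2\Big\rceil\ \text{(plain)},\qquad k=q\Big\lceil\frac{6\Lambda s_n}{\delta}\Big\rceil\ \text{(deflated)},\qquad \eta=\min\Big\{\frac1{6q},\frac{\lambda\delta}{30qG\Lambda}\Big\}. \tag{3}$$

As in Bentley and Saxe (1980), we split $[n_0,t)$ into the completed epochs and the binary decomposition of the rest. This gives at most $\Lambda$ blocks, whose increments sum to $h_t$. Let $u_t^j(x)$ be the sum of the answers of their sketches at accuracy $\delta_j$.

**Algorithm 2: FMSKL**

Start with $n_0$ slots whose coefficients are zero. For $t=n_0,\dots,T-1$:

1. Using the shared seed, independently draw a uniform sample $(x_t,y_t)\in\mathcal S$, a uniform slot, and a level $j$ with probability $w_j$.
2. Write $d_i=L'(u^i_t(x_t),y_t)$. Query only the levels needed for the active worker to compute
$$\bar r_t=d_0+\mathbf 1\{j\ge1\}\,(d_j-d_{j-1})/w_j.$$
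3. The active worker rounds $\bar r_t$ without bias to an adjacent multiple $r_t$ of $M$ and posts it. Overwrite the chosen slot with $r_t$ and the index of $x_t$.
4. Sketch every block ending at $t+1$ at the accuracies $\delta_0,\dots,\delta_J$.
5. If an epoch has ended, also sketch it at accuracy $\sqrt\epsilon/2$, and duplicate every slot. Duplication leaves the model unchanged.

The prediction $\hat f(x)$ is the sum of the answers of the sketches from line 5.

Line 2 is a randomized multilevel estimator (Giles, 2008; Rhee and Glynn, 2015). Hu et al. (2021) study such estimators for biased gradients.

## 3 Theoretical Analysis

We treat convergence, disclosure and communication in turn. The proofs are in the appendices.

### 3.1 Convergence Analysis

Write $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. The first lemma bounds the error of a single sketch.

**Lemma 1.** Fix $g=\sum_i\alpha_iK(x_i,\cdot)$, a point $x$, and $0<\eta\le1/(6q)$.

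(a) The plain sketch satisfies $\|\hat g(x)-g(x)\|_{L^2}\le\|g\|/\sqrt k+2q\eta\|\alpha\|_1$.

(b) For a product kernel or Gaussian mixture and $k\ge q$, the deflated sketch satisfies

$$\|\hat g(x)-g(x)\|_{L^2}\le\frac{3q\|g\|}{k}+15q\eta\|\alpha\|_1 .$$

**Theorem 2 (Convergence).** Under Assumption 1, let $0<\epsilon\le R^2$. With either applicable sketch, FMSKL stops after fewer than $T\le2400M^2/(\lambda^2\epsilon)$ iterations, and

$$\mathbb E|\hat f(x)-f_*(x)|^2\le\epsilon\qquad\text{for every }x\in\mathbb R^d.$$

**Remark.** This is the usual iteration count of SGD with the exact kernel on pooled data. Approximating the kernel therefore costs only a constant factor in iterations.

### 3.2 Security Analysis

Suppose the workers are semi-honest, so they follow the protocol but may study what they receive.

**Proposition 3.** Translating all training and test blocks of worker $\ell$ by one vector does not change the distribution of the other workers' joint view. For the deflated sketch with a Gaussian kernel or Gaussian mixture, the same holds for every Euclidean isometry of those blocks.

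In the second case, worker $\ell$ discloses nothing about its features beyond their pairwise distances. For comparison, the active worker in FDSKL learns $\omega_j^Tx+b_j$ for known $\omega_j$. With a Gaussian kernel, $d$ such values at each of two points determine $x-x'$.

Proposition 3 is a limited guarantee. FMSKL posts the coefficients $r_t$, which carry information about the labels, whereas FDSKL keeps its coefficients local. We claim neither label privacy nor model privacy.

### 3.3 Complexity Analysis

In the next theorem, $\tilde O$ hides powers of $\log(q\chi T)$. For Gaussian mixtures it also hides a constant that depends on $\pi$.

**Theorem 4 (Communication).** In the setting of Theorem 2, the expected numbers of bits are as follows.

| Sketch | Training | One prediction |
|---|---|---|
| plain | $\tilde O\big(q\chi^2M^2/(\lambda^2\epsilon)\big)$ | $\tilde O(qR^2/\epsilon)$ |
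| deflated | $\tilde O\big(q^2\chi M^2/(\lambda^2\epsilon)\big)$ | $\tilde O(q^2R/\sqrt\epsilon)$ |

For normalized losses and $\lambda\le1$, training therefore costs $\tilde O(q\lambda^{-3}\epsilon^{-1})$ bits with the plain sketch and $\tilde O(q^2\lambda^{-5/2}\epsilon^{-1})$ bits with the deflated sketch.

Local computation is polynomial in $T$, $q$, $\chi$ and $d$. With dense eigendecompositions, the deflated sketch takes time cubic in $T$. We have not optimized this.

The lower bounds use the smooth hinge loss, for which $L'(u,y)=-y\min\{1,(1-yu)_+\}$. Call a two-worker protocol *$\epsilon$-accurate* if, for every training set and test point $x$, a designated worker outputs an estimate of $f_*(x)$ with mean squared error at most $\epsilon$. The protocol may use shared randomness, any number of rounds and unlimited computation. Its cost counts both training and this one prediction.

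**Theorem 5 (Optimality).** There is an absolute constant $c>0$ with the following property. Let $0<\lambda,\epsilon\le c$ and $\iota=\ln(1/(\lambda\epsilon))$, and use the smooth hinge loss.

(a) Let $K(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^d$, with $d\ge\iota/c$ and $\lambda\iota\le c$. For a suitable split of the coordinates, every $\epsilon$-accurate protocol has worst-case expected cost

$$\Omega\Big(\frac1{\lambda^2\epsilon}\min\Big\{\frac d\iota,\ \frac1{\sqrt{\lambda\iota}}\Big\}\Big).$$

(b) There are a kernel satisfying Assumption 1, in dimension $O(\iota/\lambda)$, and a split of the coordinates for which this cost is $\Omega(\lambda^{-3}\epsilon^{-1})$.

The bounds extend to $q>2$ by giving the other workers constant features. For $d\ge\sqrt{\iota/\lambda}$, part (a) reads $\Omega(\lambda^{-5/2}\epsilon^{-1}\iota^{-1/2})$. In smaller dimension it reflects the option of posting the $T$ sampled points outright, which takes $dT$ numbers. Part (b) shows that the exponent $5/2$ requires more than shift invariance.

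## 4 Conclusion

For normalized losses and a fixed number of workers, we reduced the communication needed for the guarantee of Gu et al. from $\tilde O(\lambda^{-8}\epsilon^{-2})$ to its optimal dimension-free order. This order is $\tilde\Theta(\lambda^{-5/2}\epsilon^{-1})$ for the Gaussian kernel and $\tilde\Theta(\lambda^{-3}\epsilon^{-1})$ for the worst shift-invariant kernel. The results are theoretical, and we report no experiments. The optimal dependence on $q$ and the cost of hiding the labels remain open.

## Appendix A: Proof of Theorem 2

### A.1 Proof of Lemma 1

Part (a) follows from (2), since rounding changes each cosine by at most $2q\eta$.

For part (b), first let $K$ be a product kernel. In slot $\ell$ we work in the span of $\psi_\ell$ and the $\psi_{i\ell}$. Put $A=\|\alpha\|_1$.

**A contraction bound.** Let $\zeta_\ell$ be independent centered random vectors with covariances at most $I/k$. For a set $W$ of slots, let $g[W]$ be the contraction of $g$ with $\zeta_\ell$ in the slots of $W$ and with $\psi_\ell$ in the other slots. One fixed slot may also be left uncontracted.

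By independence, the variables $g[W]$ for different $W$ are orthogonal in $L^2$. Contracting with a unit vector does not increase the norm. Contracting with $\zeta_\ell$ multiplies the expected squared norm by at most $1/k$. Hence

$$\mathbb E\|g[W]\|^2\le k^{-|W|}\|g\|^2. \tag{4}$$

**The first pass.** Let $v_\ell$ be the contraction of $g$ with $\psi_{\ell'}$ in all slots $\ell'\ne\ell$. Let $B_\ell$ be the operator $\tilde B_\ell$ without rounding, and put

$$\hat v_\ell=B_\ell\bigotimes_{\ell'\ne\ell}Z_{\ell'}\psi_{\ell'}.$$

This is the contraction of $g$ with the vectors $Z_{\ell'}^*Z_{\ell'}\psi_{\ell'}$. By (2), (4) and $k\ge q$,

$$\mathbb E\|\hat v_\ell-v_\ell\|^2\le\big((1+1/k)^{q-1}-1\big)\|g\|^2\le2(q-1)\|g\|^2/k .$$

Rounding moves each vector by at most $\eta$ and does not increase its norm. Hence $\|\tilde B_\ell-B_\ell\|_{\rm op}\le qA\eta$. Since $\hat v_\ell$ is the image of a unit vector under $B_\ell$, Weyl's inequality for singular values gives

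$$\|(I-P_\ell)\hat v_\ell\|\le\sigma_{k+1}(\tilde B_\ell)+qA\eta\le\|B_\ell\|_{\rm HS}/\sqrt k+2qA\eta .$$

The maps $Z_{\ell'}$ are independent, so $\mathbb E\|B_\ell\|_{\rm HS}^2=\|g\|^2$. Combining these bounds,

$$\mathbb E\|(I-P_\ell)v_\ell\|^2\le6q\|g\|^2/k+12q^2A^2\eta^2. \tag{5}$$

**The second pass.** Condition on the first pass, and ignore for now the rounding in lines 3 and 4. Then

$$\langle p_{i\ell},p_\ell(x)\rangle=\langle\psi_{i\ell},\psi_\ell+\zeta_\ell\rangle,\qquad\zeta_\ell=(I-P_\ell)\big((Z'_\ell)^*Z'_\ell\psi_\ell-\psi_\ell\big).$$

The $\zeta_\ell$ are independent and centered, with covariances at most $(I-P_\ell)/k$. The error of the answer is $\sum_{W\ne\emptyset}g[W]$.

The set $W=\{\ell\}$ contributes at most $\|(I-P_\ell)v_\ell\|^2/k$ to the second moment. By (4), the sets with $|W|\ge2$ together contribute at most

$$(e^{q/k}-1-q/k)\|g\|^2\le q^2\|g\|^2/k^2.$$

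Using (5), the unconditional mean squared error is at most $7q^2\|g\|^2/k^2+12q^2A^2\eta^2$. Its square root is at most $3q\|g\|/k+4qA\eta$.

**Rounding.** Conditionally on the first pass, $\mathbb E\|p_{i\ell}\|^2=1$ and $\|p_\ell(x)\|\le\sqrt2$. Rounding therefore changes each factor $\langle p_{i\ell},p_\ell(x)\rangle$ by at most $3\eta$ in conditional $L^2$ norm. Each factor, rounded or not, has conditional $L^2$ norm at most $\sqrt{1+1/k}+3\eta\le1+1/q$.

Factors from different workers are conditionally independent. Replacing them one at a time changes their product by at most $3q\eta(1+1/q)^{q-1}\le9q\eta$ in $L^2$. For product kernels, the total error is thus at most $3q\|g\|/k+13qA\eta$.

**Gaussian mixtures.** Fix an integer $p\ge1$. The mass of $\pi$ outside $[2^{-p},2^p]$ is $O(2^{-cp})$. Move it to the point $1$. On each of the $2p$ dyadic intervals $[s_0,2s_0]$, use Carathéodory's theorem to replace the measure by at most $p+1$ nonnegative atoms with the same moments of orders $0,\dots,p$.

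For every $D\ge0$, the function $e^{-sD}$ is bounded by $1$ on the complex disk $|s-3s_0/2|\le3s_0/2$. By Cauchy's estimates, its Taylor polynomial of degree $p$ has error at most $3^{-p}$ on $[s_0,2s_0]$. Taking $p=O(\log(1/\eta))$ gives a convex combination $\sum_\nu c_\nu K^{(\nu)}$ of $O(p^2)$ Gaussian kernels that is uniformly within $\eta^2$ of $K$.

Sketch each $g_\nu=\sum_i\alpha_iK^{(\nu)}(x_i,\cdot)$ and answer with $\sum_\nu c_\nu\hat g_\nu(x)$. Measuring each $g_\nu$ in its own space, we have

$$\sum_\nu c_\nu\|g_\nu\|\le\Big(\sum_\nu c_\nu\|g_\nu\|^2\Big)^{1/2}\le\|g\|+A\eta,\qquad\Big|g(x)-\sum_\nu c_\nu g_\nu(x)\Big|\le A\eta^2.$$

The error is therefore at most $3q\|g\|/k+(13q+4)A\eta$. Since $q\ge2$, this proves (b). ∎

### A.2 Convergence of the Iterates

Let $D_t=\mathbb E\|h_t-f_*\|^2$. We prove by induction over the steps that

$$\mathbb Er_t^2\le25M^2,\qquad\text{and}\qquad D_t\le\frac{3G^2}{\lambda^2n}\ \text{ for }n\le t\le2n\text{ in each epoch }n. \tag{6}$$

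Initially $D_{n_0}\le R^2\le G^2/(\lambda^2n_0)$. Consider step $t$ of epoch $n$. Assume the first bound for all earlier steps and the second up to time $t$.

**The overwritten slot.** Let $\tilde r_t$ and $\tilde x_t$ be the old content of the chosen slot. Then $Q_t=\mathbb E\tilde r_t^2$ is the expected mean square of the coefficients in the table. It starts at zero, is unchanged by duplication, and satisfies $Q_{t+1}=(1-1/n)Q_t+\mathbb Er_t^2/n$. Hence $Q_{t'}\le25M^2$ for all $t'\le t$.

**The sketches.** Let $B$ be a completed block of some epoch $n'$. By (6), the random variable $\|\Delta_B\|$ has $L^2$ norm at most $2\sqrt3\,G/(\lambda\sqrt{n'})\le s_{n'}$. The $\ell_1$ norm of the coefficients of $\Delta_B$ has $L^2$ norm at most $10M|B|/(\lambda n')\le G/\lambda$.

Apply Lemma 1 conditionally on the history before the sketch is built, with the parameters (3). At any fixed point, a sketch at accuracy $\delta$ then has $L^2$ error at most $\delta/\Lambda$. The sample $x_t$ is independent of the past, and at most $\Lambda$ blocks are summed. Therefore

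$$\|u_t^j(x_t)-h_t(x_t)\|_{L^2}\le\delta_j\qquad(0\le j\le J). \tag{7}$$

**The new coefficient.** By (7), $\|d_j-d_{j-1}\|_{L^2}\le3M2^{-j}$. The correction term in $\bar r_t$ thus has second moment at most

$$\sum_{j\ge1}9M^24^{-j}/w_j\le9M^2\pi^2/6<15M^2 .$$

Rounding adds at most $M^2/4$ to the second moment. Hence $\mathbb Er_t^2\le(1+\sqrt{15})^2M^2+M^2/4\le25M^2$. Averaged over the level and the rounding, $r_t$ has mean $d_J$.

**The descent step.** With $\gamma=1/(\lambda n)$, we have $h_{t+1}=h_t-\gamma g_t$, where

$$g_t=r_tK(x_t,\cdot)-\tilde r_tK(\tilde x_t,\cdot),\qquad\mathbb E\|g_t\|^2\le G^2 .$$

Given the past, $-\tilde r_tK(\tilde x_t,\cdot)$ has mean $\lambda h_t$. Convexity and smoothness give, for real $u,v,v'$,

$$L'(u,y)(v-v')\ge L(v,y)-L(v',y)-\tfrac{\mathcal L}2(u-v)^2 .$$

This is the inexact-oracle inequality of Devolder et al. (2014). Apply it with $u=u_t^J(x_t)$, $v=h_t(x_t)$ and $v'=f_*(x_t)$. Using (7) and then strong convexity,

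$$\mathbb E\langle g_t,h_t-f_*\rangle\ge\mathbb EF(h_t)-F(f_*)+\tfrac\lambda2D_t-\tfrac{\mathcal L}2\delta_J^2\ge\lambda D_t-\tfrac{\mathcal L}2\delta_J^2 .$$

The choice of $J$ gives $\mathcal L\delta_J^2\le M^2/(\lambda T)\le\gamma G^2$. Consequently,

$$D_{t+1}\le(1-2/n)D_t+\frac{2G^2}{\lambda^2n^2}.$$

The fixed point of this recursion is $G^2/(\lambda^2n)$, so (6) persists through the epoch. At the end of the epoch,

$$D_{2n}\le(1+2e^{-2})\frac{G^2}{\lambda^2n}\le\frac{3G^2}{\lambda^2\cdot2n}.$$

This completes the induction.

In particular, $D_T\le3G^2/(\lambda^2T)\le\epsilon/4$. The bound for the sketches gives $\|\hat f(x)-h_T(x)\|_{L^2}\le\sqrt\epsilon/2$. Since $|h_T(x)-f_*(x)|\le\|h_T-f_*\|$, Theorem 2 follows. ∎

## Appendix B: Proof of Proposition 3

The features of worker $\ell$ enter its messages only through the phases $\omega^Tx_\ell+b$ modulo $2\pi$ and, for the deflated sketch, through its local Gram matrices. A translation preserves these matrices. It shifts the phases of each frequency by a common amount, which the private uniform $b$ absorbs.

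For Gaussian kernels, an orthogonal map also preserves the Gram matrices and the distribution of the private frequencies. So in both cases the quantities that determine the messages have the same joint distribution before and after the transformation, given the shared seed and the other workers' randomness. ∎

## Appendix C: Proof of Theorem 4

Let $\nu=2$ for the plain sketch and $\nu=1$ for the deflated sketch. By (3), each support point or query of a sketch takes

$$O\big(q^{3-\nu}\,(1+(\Lambda s_n/\delta)^\nu)\big)$$

numbers. For a Gaussian mixture this is multiplied by $O(\log^2(1/\eta))$.

The parameters satisfy $s_n\le s_{n_0}\le6R$, $J\le\Lambda$ and $2^J\le2+2\sqrt{\lambda T/\mathcal L}$. Hence

$$s_T/\delta_J\le12\mathcal LR/M+80\sqrt{\mathcal L/\lambda},\qquad s_T/(\sqrt\epsilon/2)\le3 .$$

Every sketch built in epoch $n$ therefore satisfies

$$s_n/\delta\le80\chi\sqrt{T/n}. \tag{8}$$

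1. **Bits per number.** By (8), both $k$ and $1/\eta$ are polynomial in $q\chi T$. Each posted coordinate has bounded second moment. By Jensen's inequality, it takes $O(\log(q\chi T))$ bits in expectation. By (6), the integer $r_t/M$ takes $O(1)$ bits in expectation.
2. **Set-up.** The blocks of epoch $n$ have $2n(1+\log_2n)\le n\Lambda$ terms in total, and each block is sketched at most $J+2$ times. Since $n(T/n)^{\nu/2}\le T$, (8) bounds the cost of an epoch by $\tilde O(q^{3-\nu}\chi^\nu T)$. There are at most $\Lambda$ epochs.
3. **Training queries.** A step at level $j$ queries at most $3\Lambda$ sketches, each with $s_n/\delta\le6\chi2^j$. Since $\sum_jw_j2^{\nu j}\le1+J^3$, the expected cost per step is $\tilde O(q^{3-\nu}\chi^\nu)$.
4. **Prediction.** A prediction queries at most $\Lambda$ sketches, each with $s_n/\delta\le12R/\sqrt\epsilon$.

Adding these costs proves the theorem. ∎

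## Appendix D: Proof of Theorem 5

We first show that a sum of hidden signs is expensive to estimate. We then recover this sum from two values of $f_*$. Auxiliary symbols are local to this appendix, and information is measured in nats.

### D.1 Estimating a Sum of Hidden Signs

Call $a,b\in\{\pm1\}^k$ *$\rho$-correlated* if their coordinate pairs are independent, with uniform marginals and correlation $\rho$. We use the following result of Liu, Cuff and Verdú (2017), as presented by Hadar et al. (2019, Section 3.2, inequality (19)).

**Fact.** Suppose Alice holds $a$, Bob holds $b$, and the pair is $\rho$-correlated. The transcript $W$ of any randomized interactive protocol satisfies

$$I(a;b)-I(a;b\mid W)\le\rho^2I(W;a,b). \tag{9}$$

Public randomness may be included in $W$, by conditioning on it. We need two consequences. Let $P_\rho$ be the law of $W$, and let $P_0$ be its law for independent uniform inputs. Then

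$$D(P_\rho\|P_0)\le\rho^2I(W;a,b),\qquad(1-\rho^2)I(W;a,b)\le I(W;a\mid b)+I(W;b\mid a). \tag{10}$$

The first inequality is due to Hadar et al. Independent inputs remain independent given $W$, so the chain rule bounds $D(P_\rho\|P_0)$ by the left side of (9). The second holds because its right side equals $I(W;a,b)$ minus the left side of (9).

Now let $(S_i,a_i,b_i)$, $i\le N$, be independent triples. Each $S_i$ is a uniform sign, and given $S_i$ the pair $(a_i,b_i)$ is $S_i\rho$-correlated. Alice holds $\mathbf a=(a_i)$ and Bob holds $\mathbf b=(b_i)$. Put $\Sigma=\sum_iS_i$.

The next lemma is a mean-square version, for hidden signs, of the gap-majority lemma of Sawettamalya and Yu (2026); see also Wang (2026). The direct-sum principle is theirs. We give a full proof of the form we need.

**Lemma 6.** Let $0<\rho\le1/2$. If a protocol has expected length $C$ and its transcript determines $\hat\Sigma$, then

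$$\mathbb E(\hat\Sigma-\Sigma)^2\ge N-10\rho\sqrt{N(C+N)}.$$

*Proof.* The right side is convex in $C$. We may therefore fix all coins and assume that the transcript $\Pi$ is a function of the inputs. Then $H(\Pi)\le C$.

**Step 1: an orthogonal system.** Let $W_i=(\Pi,a_{<i},b_{>i})$. Let

$$Y_i=u_i(W_i,a_i)+v_i(W_i,b_i)$$

be the $L^2$ projection of $S_i$ onto the finite-dimensional space of all sums of this form. Put $\xi_i=S_i-Y_i$ and $\delta_i=\mathbb EY_i^2=\mathbb ES_iY_i$. Then $\mathbb E[\xi_i\mid W_i,a_i]=\mathbb E[\xi_i\mid W_i,b_i]=0$.

The indicator of a given transcript is a function of $\mathbf a$ times a function of $\mathbf b$. So, given $(W_i,b_i)$, the variables $(S_{\ge i},a_{\ge i})$ are independent of $(S_{<i},b_{<i})$. Hence

$$\mathbb E[\xi_i\mid\Pi,a_{<i},\mathbf b,S_{<i}]=0 .$$

It follows that $\xi_i$ is orthogonal to $\hat\Sigma$, and to $S_j$ and $\xi_j$ for $j<i$. By symmetry it is orthogonal to $S_j$ for $j>i$. Thus $\mathbb E[(\Sigma-\hat\Sigma)\xi_i]=\mathbb E\xi_i^2=1-\delta_i$. Bessel's inequality gives

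$$\mathbb E(\hat\Sigma-\Sigma)^2\ge N-\sum_i\delta_i. \tag{11}$$

**Step 2: one coordinate.** As in Barak et al. (2013), $W_i$ is the transcript of a protocol with input $(a_i,b_i)$. The players draw $a_{<i}$ and $b_{>i}$ publicly, complete their inputs privately, and run the original protocol.

Extend this protocol by four conditionally independent random signs. Alice posts $\sigma_1,\sigma_2$ with means $\sin u_i,\cos u_i$. Bob posts $\sigma_3,\sigma_4$ with means $\cos v_i,\sin v_i$. The statistic $V=\sigma_1\sigma_3+\sigma_2\sigma_4$ satisfies $|V|\le2$ and has conditional mean $\sin Y_i$. Since $|\sin z-z|\le z^2/2$, we obtain $\mathbb ES_iV\ge\delta_i/2$.

Let $P_{\pm\rho}$ be the laws of the extended transcript given $S_i=\pm1$. Then $\mathbb ES_iV\le2\,{\rm TV}(P_\rho,P_{-\rho})$. Put $I_i=I(W_i;a_i,b_i\mid S_i)$. The four signs add less than $3$ to this information. Pinsker's inequality and (10) now give

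$$\delta_i\le4\,{\rm TV}(P_\rho,P_{-\rho})\le4\sqrt{D(P_\rho\|P_0)+D(P_{-\rho}\|P_0)}\le4\rho\sqrt{2(I_i+3)} . \tag{12}$$

**Step 3: summing the information.** Given $(a_i,b_i)$, the variable $W_i$ is independent of $S_i$. Therefore

$$I(W_i;a_i\mid b_i,S_i)\le I(W_i;a_i\mid b_i)\le H(a_i\mid b_i)-H(a_i\mid\Pi,a_{<i},\mathbf b).$$

The right sides sum to $I(\Pi;\mathbf a\mid\mathbf b)\le C$. The same holds with the players exchanged. Applying the second inequality in (10) for each value of $S_i$ gives $\sum_iI_i\le2C/(1-\rho^2)\le3C$.

By (12) and Cauchy–Schwarz, $\sum_i\delta_i\le4\sqrt6\,\rho\sqrt{N(C+N)}$. Substituting into (11) proves the lemma. ∎

### D.2 Reduction to Kernel Learning

A *gadget* consists of:

- a kernel $K$ satisfying Assumption 1, and parameters $k,\rho$ with $k\rho^2\ge32\iota$;
- points $X(a,b)$ for $a,b\in\{\pm1\}^k$, whose first block depends only on $a$ and whose second block depends only on $b$;
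- at most $1/\lambda$ fixed labelled points, called *anchors*;
- two fixed test points $x_+$ and $x_-$.

Let $A$ be the average of $yK(x,\cdot)$ over the anchors. For a triple $(S,a,b)$ as in D.1, let $\Gamma=\mathbb E[S\,K(X(a,b),\cdot)]$. Put $s(a,b)=\langle a,b\rangle/(\rho k)$. We require constants $\alpha\in[0.9,1]$, $\beta\in[20,100]$ and $\tau\ge1/4$ such that:

- **(G1)** At every anchor $(x,y)$, we have $yA(x)=\alpha\lambda$ and $y\Gamma(x)=\beta\lambda$.
- **(G2)** At every $X=X(a,b)$, we have $A(X)=\beta\lambda\,s(a,b)$ and $|\Gamma(X)|\le2\cdot10^4\lambda\,|s(a,b)|$.
- **(G3)** The function $K(x_+,\cdot)-K(x_-,\cdot)$ vanishes at the anchors and equals $\tau$ at every $X(a,b)$.

**Lemma 7.** Suppose a gadget exists and $\lambda,\epsilon,\rho$ are below a sufficiently small absolute constant. Then every $\epsilon$-accurate protocol for its kernel has worst-case expected cost $\Omega(1/(\rho^2\lambda^2\epsilon))$.

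*Proof.* Put $m=10^{-4}$ and $N_1=m^2/(256\lambda^2\epsilon)$. Choose $N\in[N_1/2,N_1]$ divisible by the number of anchors. For small $\epsilon$ this is possible, and $\lambda^{-2}\le N\le e^{2\iota}$.

The training set has $N/m$ rows. Each $X_i=X(a_i,b_i)$ appears once with each label. The remaining rows are equally many copies of each anchor. The players build this set without communication.

**An approximate minimizer.** Define

$$f^\circ=\frac{\theta A-m\Gamma}\lambda,\qquad\theta=\frac{(1-2m)(1+m\beta)}{1+(1-2m)\alpha}\in[0.5,0.54].$$

By (G1), every anchor has margin $yf^\circ(x)=\theta\alpha-m\beta\in(0,1)$. The definition of $\theta$ gives $(1-2m)(1-\theta\alpha+m\beta)=\theta$. So the anchors contribute exactly $-\theta A$ to $\nabla F(f^\circ)$.

By Hoeffding's inequality, $S_i\,s(a_i,b_i)\ge1/2$ for all $i$, except with probability at most $Ne^{-k\rho^2/8}\le1/N$. On this event, (G2) gives

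$$S_if^\circ(X_i)\ge(\theta\beta-2)/2\ge4 .$$

For $|u|\ge1$ we have $L'(u,1)+L'(u,-1)={\rm sign}(u)$. On the same event, therefore,

$$\nabla F(f^\circ)=m\Big(\frac1N\sum_iS_iK(X_i,\cdot)-\Gamma\Big).$$

The right side has expected squared norm at most $m^2/N$. Its norm thus exceeds $\lambda$ with probability at most $10^{-8}$. Outside the two exceptional events, strong convexity gives $\|f_*-f^\circ\|\le1$. Hence $S_if_*(X_i)\ge3$ for all $i$.

**Reading off the sum.** Take the inner product of $\nabla F(f_*)=0$ with $K(x_+,\cdot)-K(x_-,\cdot)$. By (G3) the anchors drop out, and

$$f_*(x_-)-f_*(x_+)=\frac{m\tau}{\lambda N}\,\Sigma. \tag{13}$$

Call an input *good* if (13) holds and $|\Sigma|\le10\sqrt N$. An input fails to be good with probability at most $1/N+10^{-8}+2e^{-50}\le10^{-4}$.

Run an $\epsilon$-accurate protocol of cost $C$ at both test points. Estimate $\Sigma$ through (13), and clip the estimate to $[-10\sqrt N,10\sqrt N]$. On good inputs, the mean squared error is at most $64\epsilon\lambda^2N^2/m^2\le N/4$. Since $\mathbb E\Sigma^4\le3N^2$, the other inputs contribute at most

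$$200N\cdot10^{-4}+2\sqrt{3N^2\cdot10^{-4}}\le0.06N .$$

Round the estimate to an integer and post it. The mean squared error is then at most $N/2$, and the expected length is at most $2C+O(\log N)$. Lemma 6 yields

$$2C+O(\log N)+N\ge\frac N{400\rho^2}.$$

For small $\rho$, this gives $C=\Omega(N/\rho^2)$. ∎

### D.3 The Two Gadgets

Write $x=(z,u;v)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$. Alice holds $(z,u)$ and Bob holds $v$. Unused coordinates are zero.

**Proof of Theorem 5(a).** Put

$$k=\Big\lfloor\min\Big\{\frac{d-1}2,\ \frac1{20}\sqrt{\frac\iota\lambda}\Big\}\Big\rfloor,\quad\rho^2=\frac{32\iota}k,\quad t^4=\lambda k,\quad w=\frac{100t^2}\rho,\quad\zeta^2=\frac wk .$$

The hypotheses give $k=\Omega(\iota/\sqrt c)$. So a small $c$ makes $\rho\le1/10$ and as small as Lemma 7 requires. We also have $w\le5/\sqrt{32}<1$, $t^2\le0.01$ and $4k\le1/\lambda$.

Let $X(a,b)=(1,\zeta a;\zeta b)$ and $x_\pm=(\pm1,0;0)$. The anchors are the $4k$ points $(0,\sigma te_j;\sigma'te_j)$ with labels $\sigma\sigma'$, where $\sigma,\sigma'\in\{\pm1\}$ and $j\le k$. Condition (G3) holds with $\tau=e^{-w}(1-e^{-2})>1/4$.

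Averaging over the signs gives

$$A(x)=\frac1k\,e^{-t^2-\|x\|^2/2}\sum_j\sinh(tu_j)\sinh(tv_j).$$

The identities for $A$ in (G1) and (G2) therefore hold with

$$\alpha\lambda=k^{-1}e^{-2t^2}\sinh^2(t^2),\qquad\beta\lambda=\rho\,e^{-t^2-1/2-w}\sinh^2(t\zeta).$$

Since $t^4/k=\lambda$ and $\rho t^2\zeta^2=100\lambda$, we get $\alpha\in[0.98,1]$ and $\beta\in[22,62]$. At an anchor,

$$\Gamma=e^{-t^2-1/2-w}\,\mathbb E\big[Se^{t\zeta(\sigma a_j+\sigma'b_j)}\big]=\sigma\sigma'\beta\lambda,$$

which completes (G1).

It remains to bound $\Gamma(X(a,b))$. Put $\mu=\rho\tanh^2(\zeta^2)\le\rho w^2/k^2$. The coordinates are independent given $S$, so

$$\Gamma(X(a,b))=e^{-2w}\cosh^{2k}(\zeta^2)\cdot\frac12\Big[\prod_j(1+\mu a_jb_j)-\prod_j(1-\mu a_jb_j)\Big].$$

The prefactor $e^{-2w}\cosh^{2k}(\zeta^2)$ is at most $1$. The half-difference of products equals $(1-\mu^2)^{k/2}\sinh\big({\rm artanh}(\mu)\langle a,b\rangle\big)$. Because $\mu k\le1/10$,

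$$|\Gamma(X(a,b))|\le2\mu|\langle a,b\rangle|\le\frac{2\rho^2w^2}k\,|s(a,b)|=2\cdot10^4\lambda\,|s(a,b)| .$$

This proves (G2). Lemma 7 with $1/\rho^2=k/(32\iota)$ gives part (a). ∎

**Proof of Theorem 5(b).** Put $\rho=100\sqrt\lambda$ and $k=\lceil32\iota/\rho^2\rceil$. The kernel

$$K(x,x')=\frac12e^{-(z-z')^2/2}\Big(1+\frac1k\sum_j\cos(u_j-u'_j)\cos(v_j-v'_j)\Big)$$

satisfies Assumption 1. Let $X(a,b)=(1,\arccos a;\arccos b)$, with $\arccos$ applied coordinatewise. The two anchors are $(0,0;\arccos(y\sqrt{2\lambda})\mathbf 1)$ with labels $y=\pm1$. The test points are $x_\pm=(\pm1,\frac\pi2\mathbf 1;0)$.

With $\Psi(x)=\frac1k\sum_j\cos u_j\cos v_j$, direct expansion gives

$$A(x)=\tfrac12\sqrt{2\lambda}\,e^{-z^2/2}\,\Psi(x),\qquad\Gamma(x)=\tfrac12\rho\,e^{-(z-1)^2/2}\,\Psi(x).$$

We have $\Psi=y\sqrt{2\lambda}$ at the anchors and $\Psi=\rho\,s(a,b)$ at $X(a,b)$. In particular, $\Gamma(X(a,b))=5000\lambda\,s(a,b)$. Conditions (G1)–(G3) hold with $\alpha=1$, $\beta=100/\sqrt{2e}$ and $\tau=(1-e^{-2})/2$. Lemma 7 gives the bound $\Omega(\lambda^{-3}\epsilon^{-1})$. ∎
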